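\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\obs}{obs}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{Minimax recovery of diffusion, drift and growth\\ from population snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
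We study how accurately the dynamics of a population can be learned when each individual is observed only once. The population evolves on a torus of dimension $d\ge2$ under a diffusion matrix, a drift that need not be a gradient, and a growth rate, all independent of time. The data are $n$ independent draws from its normalized time marginals. Identifiability of non-gradient dynamics from marginals has recently been established in several settings, but the optimal rates of estimation have remained unknown.

We determine the minimax rates for all three coefficients. If they are unknown and have Sobolev smoothness $s\ge d+4$, the $L^2$ rates are $n^{-s/(2s+4+d)}$ for the diffusion, $n^{-s/(2s+6+d)}$ for the drift, and $n^{-s/(2s+8+d)}$ for the growth rate, with no logarithmic factors. We also obtain the rates for unequal smoothness and for every choice of known coefficients. The results hold under an observability condition which, for any smooth coefficients, is satisfied by an open dense set of initial densities.

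The initial density and the population sizes are unknown, and the number of snapshot times need not grow with $n$. The proof rests on a two-sided Lipschitz estimate between finitely many snapshots and the non-divergence coefficients of the generator, measured in $H^{-2}$. It also shows that the fate of a smooth subpopulation can be predicted at the parametric rate, although no individual is ever tracked.
\end{abstract}

\tableofcontents

\section{Introduction}

We consider a population whose members move according to $\d X_t=b(X_t)\,\d t+\sqrt{2a(X_t)}\,\d W_t$ and reproduce or die at net rate $g(X_t)$. Its expected density $u_t$ and its composition $\rho_t$ satisfy
\begin{equation}
\label{eq:model}
\partial_t u_t=\nabla^2\!:\!(a u_t)-\nabla\cdot(b u_t)+g u_t,
\qquad
\rho_t=\frac{u_t}{\int u_t}.
\end{equation}
A destructive experiment, such as single-cell sequencing, returns independent samples $X_i\sim\rho_{t_i}$, $i=1,\dots,n$. The learning problem is to recover the diffusion matrix $a$, the drift $b$ and the growth rate $g$ from these unpaired snapshots.

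Weinreb et al.\ \cite{weinreb} pointed out that a snapshot confounds directed motion with noise and with proliferation, and that it can hide rotation altogether. Much of the subsequent theory avoids these ambiguities by taking $b$ to be a gradient and $a$, $g$ to be known. We determine the statistical cost of giving up these assumptions. For coefficients of common smoothness $s$, the minimax $L^2$ error has the form
\[
n^{-s/(2s+2\iota+d)},
\qquad
\iota=2\text{ for }a,\qquad \iota=3\text{ for }b,\qquad \iota=4\text{ for }g.
\]
Knowing $a$ lowers the index of $b$ to $2$. Each of $a$ and $b$, if known, lowers the index of $g$ by one. Theorem~\ref{thm:main} gives the general formula, in which the three coefficients may have different smoothness.

The indices come from a change of coordinates. Expanding the derivatives in \eqref{eq:model} gives
\[
\partial_tu_t=\alpha:\nabla^2u_t+\beta\cdot\nabla u_t+\gamma u_t .
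\]
At one time, this is a single scalar equation at each point for the vector $\eta=(\alpha,\beta,\gamma)$. As the population evolves, the equation changes, and a time-averaged Gramian decides whether the equations together determine $\eta$. We prove that this Gramian is generically coercive. When it is, a fixed number of snapshots determines every component of $\eta$ with Lipschitz stability in $H^{-2}$, and in no stronger Sobolev norm. Returning from $\eta$ to $a$, $b$ and $g$ takes zero, one and two further derivatives.

Stability and interpolation alone give slower rates than these. We therefore correct a preliminary fit by one linearized step. This estimates each Fourier coefficient of $\eta$ at the parametric rate, after which each of $a$, $b$, $g$ can be given its own frequency cutoffs. The lower bounds use oscillations of $a$, $b$ and $g$ whose leading effects on the snapshots cancel.

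Section~\ref{sec:paths} fixes the model, and Section~\ref{sec:forward} describes how the population path responds to a change of coefficients. Section~\ref{sec:inverse} introduces the observability condition, proves that it is generic, and derives stability from finitely many snapshots. Section~\ref{sec:rates} contains the estimator, the lower bounds and the resulting rates.

\subsection{Related work}

For gradient drifts and known diffusion, identifiability and consistency go back to Hashimoto, Gifford and Jaakkola \cite{hashimoto} and to Lavenant et al.\ \cite{lavenant}. Guan et al.\ \cite{guan-gradient} show that a constant diffusivity can be identified as well, provided the marginals are not stationary. Convergence rates are available for the flow of marginals itself \cite{yao}. The closest statistical result is that of Yi, Balakrishnan and Mena \cite{yi}, who determine the minimax rate for the velocity field of least kinetic energy compatible with the marginals. That field is a time-dependent gradient. It contains no circulation, and it does not separate drift from diffusion or growth.

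Beyond gradients, linear equations with additive noise are treated in \cite{guan-linear}. Botvinick-Greenhouse and Yang \cite{botvinick} recover a vector field from its weighted divergences against finitely many generic densities. Nguyen and Malysheva \cite{nguyen} study which parts of a non-gradient drift are determined by snapshots. The preprint \cite{autonomous} proves that the drift and diffusion of an autonomous equation are determined by a continuum of exact marginals, under a non-degeneracy condition on a dense set of points. Our observability condition is a quantitative hypothesis of the same kind, adapted to unknown growth. We are not aware of earlier minimax rates from unpaired snapshots for a nonparametric non-gradient drift, a state-dependent diffusion matrix, or a growth rate estimated jointly with them.

Several of our tools have precedents. Solving pointwise for the coefficients of an equation from the derivatives of several solutions is the method of Bal and Uhlmann \cite{bal} in the elliptic case. Time-averaged observability Gramians for measure flows in centered log-ratio coordinates are used by Mis and de Hoop \cite{mis}, where the unknown is the flow rather than its generator. Our genericity proof uses the dimension count of Sauer, Yorke and Casdagli \cite{sauer}. The passage from stability estimates to statistical rates is developed systematically by Nickl \cite{nickl}, and one-step corrections with sample splitting are classical in semiparametric statistics \cite{bickel}. For a scalar diffusion observed along a trajectory at low frequency, Gobet, Hoffmann and Rei{\ss} \cite{gobet} found an analogous gap of one derivative between the ill-posedness of diffusion and drift.

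\section{Population paths on the torus}
\label{sec:paths}

This section fixes the class of systems and records the parabolic estimates that we use.

Let $\T^d=\R^d/(2\pi\mathbb Z)^d$, $d\ge2$, carry Lebesgue measure of total mass one. We write $\|\cdot\|_j$ for the norm of $H^j(\T^d)$, defined by the Fourier weights $\langle k\rangle^j=(1+|k|^2)^{j/2}$, and $\langle\cdot,\cdot\rangle$ for the $L^2$ pairing. The time horizon is $[0,1]$. Throughout,
\[
m:=d+2.
\]
The space $H^m$ is an algebra and embeds in $C^2$. Multiplication by an element of $H^{m-2}=H^d$ is bounded on $H^j$ for $|j|\le2$. Also, $H^{d/4}$ embeds in $L^4$.

\subsection{Bounded systems}

Fix $R>1$ and smoothness indices
\[
s_a\in[m+2,\infty],\qquad s_b\in[m+1,\infty],\qquad s_g\in[m,\infty].
\]
For $f\in\{a,b,g\}$, the value $s_f=\infty$ means that $f$ is \emph{known}: it is a fixed smooth function, available to the estimator. Otherwise $f$ is \emph{unknown}.

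\begin{definition}[Bounded systems]
The class $\X_0$ consists of the pairs $\xi=(\theta,\rho_0)$, with $\theta=(a,b,g)$, such that
\begin{enumerate}
\item $\|f\|_{s_f}\le R$ for each unknown coefficient $f$;
\item $a$ is symmetric, $a\succeq R^{-1}I$, and $\int g=0$;
\item $\rho_0$ is a probability density with $\|\rho_0\|_{m+2}\le R$.
\end{enumerate}
The path $(\rho_t)$ of $\xi$ is given by \eqref{eq:model} with $u_0=\rho_0$.
\end{definition}

Adding a constant to $g$ does not change $\rho_t$, so the condition $\int g=0$ is a necessary normalization. Constants $C$ may depend on $d$, $R$, the smoothness indices and the known coefficients. They may also depend on the parameters $\kappa$ and $c_0$ once these are introduced. They never depend on $n$.

\subsection{Non-divergence coordinates}

Write $Ju=(\nabla^2u,\nabla u,u)$. This takes values in the product of the symmetric matrices, $\R^d$ and $\R$, which we identify with $\R^q$, $q=(d+1)(d+2)/2$.

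\begin{definition}[Non-divergence coefficients]
For $\theta=(a,b,g)$, set
\begin{equation}
\label{eq:T}
\eta=(\alpha,\beta,\gamma)=\mathcal T\theta
:=\bigl(a,\ 2\nabla\cdot a-b,\ \nabla^2\!:\!a-\nabla\cdot b+g\bigr).
\end{equation}
\end{definition}

The operator in \eqref{eq:model} is then $\A u=\eta\cdot Ju$, and $\int\A u=\int gu$. On $\X_0$ we have $\|\eta\|_m\le C$ and $\int\gamma=0$. Let $\one$ be the constant field $(0,0,1)$, and put
\[
H^j_\diamond:=\{\zeta\in H^j(\T^d;\R^q):\langle\zeta,\one\rangle=0\}.
\]
Differences of non-divergence coefficients lie in $H^m_\diamond$.

\subsection{Regularity of the path}

\begin{lemma}[Uniform parabolic estimates]
\label{lem:semigroup}
Let $\xi\in\X_0$. Then $\A$ generates an analytic semigroup $P_t$ on $H^{-2}$, with domain $L^2$ and $\|w\|_0\asymp\|\A w\|_{-2}+\|w\|_{-2}$. For $0<t\le1$ and $j\in\{-2,0,m+2\}$,
\[
\|P_t\|_{H^j\to H^j}\le C,
\qquad
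\|\A P_t\|_{H^{-2}\to H^{-2}}\le C/t.
\]
The path $\rho$ is bounded by $C$ in $C([0,1];H^{m+2})\cap C^1([0,1];H^m)$, and $\rho_t\ge C^{-1}\min\rho_0$.
\end{lemma}

\begin{proof}
The coefficients $\eta$ are bounded in $C^2$ and $\alpha\succeq R^{-1}I$. For a fixed large $\lambda$, the form of $\lambda-\A$ is therefore bounded and coercive on $H^1$, uniformly over $\X_0$. Hence $\A$ generates an analytic semigroup on $L^2$ with uniform constants.

By elliptic regularity with coefficients in $H^m$, $m>d/2+1$, the map $\lambda-\A:H^{j+2}\to H^j$ is an isomorphism for $j=0,\dots,m$, with uniform bounds. The formal adjoint has the same property for $j=0$, so duality gives the case $j=-2$. These isomorphisms commute with $P_t$. They carry the statements on $L^2$ to $H^j$ for every even $j\in[-2,m+2]$. For positive odd $j$, first interpolate between $L^2$ and $H^2$ and then apply the isomorphisms.

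It follows that $u_t=P_t\rho_0$ is bounded in $C([0,1];H^{m+2})\cap C^1([0,1];H^m)$. The maximum principle gives $u_t\ge e^{-\|\gamma\|_\infty}\min\rho_0\ge0$. Since $\frac{\d}{\d t}\int u_t=\int gu_t$, the mass stays between $e^{-\|g\|_\infty}$ and $e^{\|g\|_\infty}$. The claims for $\rho$ follow.
\end{proof}

\section{Perturbation of population paths}
\label{sec:forward}

We now compare the paths of two systems. Their difference solves a linear equation whose source is controlled by the $H^{-2}$ distance between the non-divergence coefficients.

\subsection{The difference equation}

Let $\xi,\xi'\in\X_0$, with primes marking the quantities that belong to $\xi'$. Write $\bar g_t=\int g\rho_t$, so that $\dot\rho_t=\A\rho_t-\bar g_t\rho_t$.

\begin{definition}[Difference equation]
The \emph{difference equation} of the pair $(\xi,\xi')$, with source $\zeta\in H^{-2}_\diamond$, is
\begin{equation}
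\label{eq:diff}
\dot w_t=\A'w_t+B_tw_t+F_t\zeta,
\end{equation}
where
\[
B_tw:=-\bar g'_tw-\rho_t\int g'w,
\qquad
F_t\zeta:=\zeta\cdot J\rho_t-\rho_t\int\zeta\cdot J\rho_t.
\]
When $\xi'=\xi$, we call it the \emph{linearized equation at $\xi$}.
\end{definition}

Take $w=\rho'-\rho$ and $\zeta=\eta'-\eta$. Since $\int(g'-g)\rho_t=\int(\A'-\A)\rho_t$, we have
\begin{equation}
\label{eq:meangrowth}
\bar g'_t-\bar g_t=\int g'w_t+\int\zeta\cdot J\rho_t.
\end{equation}
Subtracting the equations for $\rho'$ and $\rho$ now shows that $w$ solves \eqref{eq:diff} with this source.

By Lemma~\ref{lem:semigroup}, the path $t\mapsto J\rho_t$ is $C^1$ with values in $H^{m-2}$. Thus $B_t$ and $F_t$ are $C^1$ families of operators on $H^{-2}$, with
\begin{equation}
\label{eq:BF}
\|B_t\|+\|\dot B_t\|+\|F_t\|+\|\dot F_t\|\le C.
\end{equation}
The operators $B_t$ are also uniformly bounded on $L^2$.

\begin{proposition}[Forward estimate]
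\label{prop:forward}
Let $0\le r<1$, $w_r\in L^2$ and $\zeta\in H^{-2}_\diamond$, and put $E=\|w_r\|_0+\|\zeta\|_{-2}$. Then \eqref{eq:diff} has a unique solution in $C([r,1];L^2)\cap C^1([r,1];H^{-2})$ starting from $w_r$. It satisfies
\begin{align}
\sup_{r\le t\le1}\|w_t\|_0&\le CE,\label{eq:forward}\\
\|\dot w_{t+h}-\dot w_t\|_{-2}&\le CE\Bigl(\frac h{t-r}\Bigr)^{1/2},
\qquad r<t\le t+h\le1.\label{eq:holder}
\end{align}
\end{proposition}

\begin{proof}
We work in $H^{-2}$. The initial value belongs to the domain of $\A'$, and $(t,w)\mapsto B_tw+F_t\zeta$ is $C^1$. Under these conditions the mild solution is classical, and its derivative solves the differentiated integral equation \cite[Theorem~6.1.5 and its proof]{pazy}:
\begin{equation}
\label{eq:duhamel}
\dot w_t=P'_{t-r}\dot w_r+\int_r^tP'_{t-\tau}G_\tau\,\d\tau,
\qquad
G_\tau=B_\tau\dot w_\tau+\dot B_\tau w_\tau+\dot F_\tau\zeta.
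\end{equation}
Duhamel's formula for $w$ and Gr\"onwall's inequality give $\|w_t\|_{-2}\le CE$. Equation \eqref{eq:diff} at time $r$ gives $\|\dot w_r\|_{-2}\le CE$. Gr\"onwall's inequality in \eqref{eq:duhamel} then yields $\|\dot w_t\|_{-2}+\|G_t\|_{-2}\le CE$. Returning to \eqref{eq:diff}, we find $\|\A'w_t\|_{-2}\le CE$, and \eqref{eq:forward} follows from Lemma~\ref{lem:semigroup}.

The same lemma gives
\[
\|P'_{t+h}-P'_t\|_{H^{-2}\to H^{-2}}\le C\min\{1,h/t\}\le C(h/t)^{1/2}.
\]
Applied to \eqref{eq:duhamel}, this bounds the left side of \eqref{eq:holder} by $CE\bigl((h/(t-r))^{1/2}+h^{1/2}+h\bigr)$, which proves the claim.
\end{proof}

In particular,
\begin{equation}
\label{eq:lipschitz}
\sup_{0\le t\le1}\|\rho'_t-\rho_t\|_0\le C\,D(\xi,\xi'),
\qquad
D(\xi,\xi'):=\|\eta'-\eta\|_{-2}+\|\rho'_0-\rho_0\|_0.
\end{equation}

\subsection{Linearization in the coefficients}

Set
\[
p:=\frac{m-d/4}{m+2}\in(0,1).
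\]

\begin{proposition}[Linearization error]
\label{prop:remainder}
Let $\xi,\xi'\in\X_0$, $w=\rho'-\rho$, $\zeta=\eta'-\eta$ and $0\le r<1$. Let $z$ solve the linearized equation at $\xi$ on $[r,1]$, with source $\zeta$ and $z_r=w_r$. Then
\[
\sup_{r\le t\le1}\|w_t-z_t\|_0\le C\bigl(\|w_r\|_0+\|\zeta\|_{-2}\bigr)^{2p}.
\]
\end{proposition}

\begin{proof}
Let $E=\|w_r\|_0+\|\zeta\|_{-2}$, and note that $E\le C$. Subtracting the two equations shows that $w-z$ vanishes at time $r$ and solves the linearized equation with $F_t\zeta$ replaced by
\[
Q_t=\zeta\cdot Jw_t-\rho_t\int\zeta\cdot Jw_t-(\bar g'_t-\bar g_t)w_t.
\]
By \eqref{eq:meangrowth} and \eqref{eq:forward}, the last term has $L^2$ norm at most $CE^2$. For the first two terms, the embedding $H^{d/4}\subset L^4$ and interpolation give
\[
\|\zeta\cdot Jw_t\|_0
\le C\|\zeta\|_{d/4}\|w_t\|_{2+d/4}
\le C\|\zeta\|_{-2}^p\|\zeta\|_m^{1-p}\|w_t\|_0^p\|w_t\|_{m+2}^{1-p}
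\le CE^{2p}.
\]
Hence $\|Q_t\|_0\le CE^{2p}$. Duhamel's formula and Gr\"onwall's inequality in $L^2$ finish the proof.
\end{proof}

\section{An inverse problem for finitely many snapshots}
\label{sec:inverse}

Our next aim is a converse to \eqref{eq:lipschitz}. Some hypothesis is needed, since a stationary population gives the same information at all times. We formulate the hypothesis, show that it holds generically, and then pass from continuous time to finitely many snapshots.

\subsection{The time-averaged observability form}

For a system with $\rho_0>0$, define
\[
Y_t:=\frac{J\rho_t}{\rho_t},
\qquad
\mathcal C_t\zeta:=\zeta\cdot Y_t-\int\zeta\cdot Y_t.
\]
The centered log-density $\log\rho_t-\int\log\rho_t$ has time derivative $\mathcal C_t\eta$. Thus $\mathcal C_t\zeta$ is the instantaneous effect of a change of coefficients $\zeta$ on the composition of the population.

\begin{definition}[Observable systems]
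The \emph{observability constant} of $\xi$ is
\[
\obs(\xi):=\inf\Bigl\{\int_0^1\|\mathcal C_t\zeta\|_0^2\,\d t:\ \zeta\in H^0_\diamond,\ \|\zeta\|_0=1\Bigr\}.
\]
For a fixed $\kappa\in(0,1)$, the statistical model is
\[
\X:=\{\xi\in\X_0:\ \rho_0\ge R^{-1},\ \obs(\xi)\ge\kappa\}.
\]
\end{definition}

\begin{remark}[Null directions are not identifiable]
Suppose that $\zeta$ is smooth and $\mathcal C_t\zeta=0$ for all $t$. Then $\zeta\cdot Ju_t=c(t)u_t$ for a scalar function $c$. For small $\epsilon$, the function $\exp(\epsilon\int_0^tc)\,u_t$ solves the equation with coefficients $\eta+\epsilon\zeta$, and has the same normalization $\rho_t$. The condition $\obs(\xi)\ge\kappa$ excludes this obstruction quantitatively.
\end{remark}

\begin{remark}[Continuity]
\label{rem:continuity}
Among systems in $\X_0$ with $\rho_0\ge R^{-1}$, the function $\obs$ is continuous for the distance $D$. Indeed, interpolating between \eqref{eq:lipschitz} and the $H^{m+2}$ bound shows that convergence in $D$ implies uniform convergence of $Y_t(x)$ in $(t,x)$.
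\end{remark}

The operator associated with the form is
\begin{equation}
\label{eq:normal}
\mathcal N:=\int_0^1\mathcal C_t^*\mathcal C_t\,\d t+\langle\cdot,\one\rangle\one=\Gamma-\mathcal K,
\end{equation}
where
\[
\Gamma(x)=\int_0^1Y_t(x)Y_t(x)^\top\d t,
\qquad
\mathcal K\zeta=\int_0^1\langle\zeta,Y_t\rangle Y_t\,\d t-\langle\zeta,\one\rangle\one.
\]
The matrix field $\Gamma$ acts by multiplication. Since $Y_t$ is bounded in $H^m$, the operator $\mathcal K$ maps $L^2$ boundedly into $H^m$, and is compact on $L^2$.

\begin{lemma}[Observability in a negative norm]
\label{lem:negative}
For $\xi\in\X$ and $\zeta\in H^{-2}_\diamond$,
\[
\|\zeta\|_{-2}\le C\int_0^1\|F_t\zeta\|_{-2}\,\d t.
\]
\end{lemma}

\begin{proof}
Since $\mathcal C_t\one=0$, we have $\mathcal N\succeq\kappa$ on all of $L^2$. Test this on $v\chi_l$, where $v\in\R^q$ and the functions $\chi_l$ have unit $L^2$ norm and supports shrinking to a point $x$. The sequence is weakly null, so the contribution of $\mathcal K$ tends to zero. Hence $\Gamma(x)\succeq\kappa I$, and $\Gamma^{-1}$ is bounded in $C^2$. The identity
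\[
\mathcal N^{-1}=\Gamma^{-1}(I+\mathcal K\mathcal N^{-1})
\]
now shows that $\mathcal N^{-1}$ is bounded on $H^2$. For $\psi\in H^2$, it follows that
\[
|\langle\zeta,\psi\rangle|
=\Bigl|\int_0^1\langle\mathcal C_t\zeta,\mathcal C_t\mathcal N^{-1}\psi\rangle\,\d t\Bigr|
\le C\|\psi\|_2\int_0^1\|\mathcal C_t\zeta\|_{-2}\,\d t.
\]
Finally, $\mathcal C_t\zeta$ is $F_t\zeta/\rho_t$ with its mean removed, so $\|\mathcal C_t\zeta\|_{-2}\le C\|F_t\zeta\|_{-2}$.
\end{proof}

\subsection{Genericity of observability}

The next result perturbs only the initial density. The coefficients may be arbitrary, and in particular may have symmetries.

\begin{proposition}[Generic initial densities are observable]
\label{prop:generic}
Let $a,b,g$ be smooth, with $a$ positive definite. Then $\obs(\theta,\rho_0)>0$ for an open dense set of smooth positive probability densities $\rho_0$, in the $C^\infty$ topology.
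\end{proposition}

\begin{proof}
Openness follows from Remark~\ref{rem:continuity}, applied with $R$ large. For density, we may ignore the normalization of the initial value, since $Y_t=Ju_t/u_t$. Fix $L>2q+d$. We use two observations.

First, let $\mathcal M$ be a manifold of dimension less than $L$, and let $V$ be a finite-dimensional vector space. Suppose that $\Phi:\mathcal M\times V\to\R^L$ is smooth, and is affine and surjective in its second argument. Then $\Phi^{-1}(0)$ is a manifold of dimension less than $\dim V$, so its projection to $V$ is a null set. Thus $\Phi(\cdot,v)$ has no zero for almost every $v$.

Second, for $z\in\R^q\setminus\{0\}$, let $o(z)\in\{0,1,2\}$ be the order of the differential operator $z\cdot J$. The functional
\[
u_0\longmapsto\partial_t^l\big|_{t=0}\,z\cdot Ju_t(x)=z\cdot J(\A^lu_0)(x)
\]
has order exactly $2l+o(z)$, because its principal symbol is a product of nonzero polynomials. For $l=0,\dots,L-1$ these orders are distinct. The functionals are therefore linearly independent on the jets of order $2L$ at $x$.

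\medskip\noindent
\emph{Step 1: positivity of $\Gamma$.}
Let $V$ be a finite-dimensional space of trigonometric polynomials realizing every jet of order $2L$ at every point. Take $\mathcal M=\T^d\times S^{q-1}$ and
\[
\Phi(x,z,v)=\bigl(z\cdot J(\A^l(\rho_0+v))(x)\bigr)_{l<L}.
\]
By the two observations, there are arbitrarily small $v$ for which $\Phi(\cdot,\cdot,v)$ has no zero. For the initial value $\rho_0+v$, no function $t\mapsto z\cdot Y_t(x)$ with $z\ne0$ vanishes identically. Hence $\Gamma(x)\succ0$ for all $x$. Replace $\rho_0$ by this initial value. By compactness of $\T^d$, the property survives further small perturbations.

\medskip\noindent
\emph{Step 2: injectivity of $\mathcal N$.}
Fix $x_1\ne x_2$. Now let $V$ be a finite-dimensional space of smooth functions that vanish near $x_2$ and realize every jet of order $2L$ at $x_1$. Let $\mathcal M$ be the open set of $(z_1,z_2)\in\R^{2q}$ for which $z_1$ is not a multiple of $(0,0,1)$. For $u_0=\rho_0+v$, let $\Phi(z_1,z_2,v)$ list the derivatives of orders $l<L$, at $t=0$, of
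\[
z_1\cdot Ju_t(x_1)-\bigl(z_2\cdot Y_t(x_2)\bigr)u_t(x_1).
\]
The derivatives of $Y_t(x_2)$ at $t=0$ do not depend on $v$, so $\Phi$ is affine in $v$. In the $l$th derivative, the second term has order at most $2l$ at $x_1$, while the first has order $2l+o(z_1)>2l$. Hence $\Phi$ is surjective in $v$. Choose a small $v$ for which it has no zero on $\mathcal M$.

Suppose that $\mathcal N\zeta=0$ for this initial value. Then $\zeta=\Gamma^{-1}\mathcal K\zeta$ is continuous, $\langle\zeta,\one\rangle=0$, and $\zeta\cdot Y_t$ is constant in $x$ for every $t$. In particular $\zeta(x_1)\cdot Y_t(x_1)=\zeta(x_2)\cdot Y_t(x_2)$, so the choice of $v$ forces $\zeta(x_1)=(0,0,c)$ for some $c$. It follows that $(\zeta-c\one)\cdot Y_t=0$ everywhere. Step~1 gives $\zeta=c\one$, and hence $\zeta=0$.

By \eqref{eq:normal}, $\mathcal N$ is a compact perturbation of an invertible operator. Being injective, it is invertible. Since it is also self-adjoint and nonnegative, it is coercive.
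\end{proof}

\subsection{Lipschitz stability from finitely many times}

For an integer $M$, write $I_j=((j-1)/M,\,j/M]$, $j=1,\dots,M$. Replacing a time derivative by a difference of snapshots causes an error. The point of the next proof is that this error is a small multiple of $\|\zeta\|_{-2}$ itself, so that it can be absorbed with $M$ fixed.

\begin{theorem}[Stability]
\label{thm:stability}
There are an integer $M\ge 2$ and a constant $C$ with the following property. Let $\xi\in\X$ and $\xi'\in\X_0$. Let $w$ solve \eqref{eq:diff} on $[1/M,1]$, with $w_{1/M}\in L^2$ and source $\zeta\in H^{-2}_\diamond$. Then, for any times $\tau_j\in I_j$,
\[
\|\zeta\|_{-2}\le C\max_{2\le j\le M}\|w_{\tau_j}\|_0.
\]
In particular, $\|\eta'-\eta\|_{-2}\le C\max_{2\le j\le M}\|\rho'_{\tau_j}-\rho_{\tau_j}\|_0$.
\end{theorem}

\begin{proof}
Until the last line, constants are independent of $M$. By \eqref{eq:BF}, the contribution of a short initial interval to Lemma~\ref{lem:negative} can be absorbed into its left side. So there is a constant $t_*\in(0,1/2)$ such that
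\begin{equation}
\label{eq:late}
\|\zeta\|_{-2}\le C\sup_{2t_*\le t\le1}\|F_t\zeta\|_{-2}.
\end{equation}
Let $M\ge5/t_*$, and put $W=\max_{j\ge2}\|w_{\tau_j}\|_0$. Fix $t\ge2t_*$, and let $I_j$ be the interval containing it. Then $j\ge10$, and
\[
\frac1M\le\tau_j-\tau_{j-2}\le\frac3M,
\qquad
\tau_{j-2}-\tau_2\ge t-\frac5M\ge t_*.
\]
The average of $\dot w$ over $[\tau_{j-2},\tau_j]$ has $H^{-2}$ norm at most $2MW$. Apply \eqref{eq:holder} with $r=\tau_2$ to compare this average with $\dot w_{\tau_j}$. This gives
\[
\|\dot w_{\tau_j}\|_{-2}\le2MW+CM^{-1/2}\bigl(W+\|\zeta\|_{-2}\bigr).
\]
By \eqref{eq:diff}, $\|F_{\tau_j}\zeta\|_{-2}\le\|\dot w_{\tau_j}\|_{-2}+CW$. By \eqref{eq:BF}, $\|(F_t-F_{\tau_j})\zeta\|_{-2}\le CM^{-1}\|\zeta\|_{-2}$. Substituting into \eqref{eq:late}, we obtain
\[
\|\zeta\|_{-2}\le CMW+CM^{-1/2}\|\zeta\|_{-2}.
\]
Fix $M$ so that $CM^{-1/2}\le1/2$.
\end{proof}

\begin{remark}[Sharpness of the norm]
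For systems with the same initial density, Theorem~\ref{thm:stability} and \eqref{eq:lipschitz} show that the $L^2$ distance between snapshots is equivalent to $\|\eta'-\eta\|_{-2}$. The equivalence is global: the two systems need not be close.
\end{remark}

\section{Minimax rates}
\label{sec:rates}

We now observe independent samples $X_i\sim\rho_{t_i}$, $i=1,\dots,n$, from an unknown system $\xi\in\X$. The times $t_i\in[0,1]$ are deterministic and may repeat. From here on, $M$ is the integer of Theorem~\ref{thm:stability}. The first assumption below is used only for the upper bounds, and the second only for the lower bounds.

\begin{assumption}[Spread of the sampling times]
\label{ass:design}
For a constant $c_0>0$, we have $n\ge2/c_0$, and each of $I_1,\dots,I_M$ contains at least $c_0n$ of the times $t_i$.
\end{assumption}

For example, equal samples at the times $1/M',2/M',\dots,1$ satisfy this with $c_0=1/(2M)$, for every $M'\ge M$ and $n\ge4M$. This covers a fixed number of large snapshots, one sample at each of $n$ times, and all intermediate regimes.

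\begin{assumption}[Nonempty interior]
\label{ass:interior}
There is $\xi_*\in\X$ with $\obs(\xi_*)>\kappa$, $a_*\succ R^{-1}I$, and $\|f_*\|_{s_f}<R$ for every unknown coefficient $f$.
\end{assumption}

By Proposition~\ref{prop:generic}, this holds whenever $R$ is large and $\kappa$ is small. For a function $f$ determined by the system, define the minimax risk, and the family of rates, by
\[
\mathfrak R_n(f):=\inf_{\hat f}\sup_{\xi\in\X}\bigl(\E_\xi\|\hat f-f\|_0^2\bigr)^{1/2},
\qquad
\varepsilon_n(\sigma,\iota):=n^{-\sigma/(2\sigma+2\iota+d)},
\qquad
\varepsilon_n(\infty,\iota):=n^{-1/2}.
\]

\subsection{A preliminary estimator}

Let $N=\lfloor c_0n/2\rfloor$. Choose disjoint index sets $S_1$ and $S_2$. The first has $N$ indices with $t_i\in I_j$ for each $j=1,\dots,M$, and the second has $N$ such indices for each $j=2,\dots,M$. For a path $w$, write
\[
|w|_{S_l}^2:=\frac1{|S_l|}\sum_{i\in S_l}\|w_{t_i}\|_0^2.
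\]
Each interval represented in $S_l$ contains a sampling time $\tau_j$ with
\begin{equation}
\label{eq:pigeon}
\|w_{\tau_j}\|_0\le\sqrt M\,|w|_{S_l}.
\end{equation}

Set $\delta=n^{-(m+2)/(2m+4+d)}$. The $\delta$-entropy of a bounded subset of $H^{j+m+2}$ in $H^j$ is at most $C\delta^{-d/(m+2)}$ \cite{edmunds}. Hence $\X$ contains a $\delta$-net $\X_\delta$ for the distance $D$, with $\log|\X_\delta|\le Cn\delta^2$. Let $\hat\xi$ minimize
\[
\ell(\xi')=\frac1{|S_1|}\sum_{i\in S_1}\bigl(\|\rho'_{t_i}\|_0^2-2\rho'_{t_i}(X_i)\bigr)
\]
over $\xi'\in\X_\delta$. Write $\hat\theta$, $\hat\eta$ and $\hat\rho$ for its coefficients and its path.

\begin{lemma}[Accuracy of the preliminary fit]
\label{lem:pilot}
Let $\hat E=\|\eta-\hat\eta\|_{-2}+\|\rho_{1/M}-\hat\rho_{1/M}\|_0$. Under Assumption~\ref{ass:design}, $\E\hat E^{4p}\le C/n$, uniformly over $\X$.
\end{lemma}

\begin{proof}
For $w=\rho'-\rho$, we have
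\[
\ell(\xi')-\ell(\xi)=|w|_{S_1}^2-2Z(w),
\qquad
Z(w):=\frac1{|S_1|}\sum_{i\in S_1}\bigl(w_{t_i}(X_i)-\E w_{t_i}(X_i)\bigr).
\]
All densities are bounded by $C$. The summands of $Z(w)$ are therefore bounded by $C$ and have variances at most $C\|w_{t_i}\|_0^2$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-x}$,
\[
|Z(w)|\le\tfrac14|w|_{S_1}^2+C(\delta^2+x/n)
\qquad\text{for all }\xi'\in\X_\delta.
\]
By \eqref{eq:lipschitz}, some element of the net has $|w|_{S_1}\le C\delta$. Comparing it with the minimizer gives $|\hat\rho-\rho|_{S_1}^2\le C(\delta^2+x/n)$ on this event. Integration in $x$ yields $\E|\hat\rho-\rho|_{S_1}^4\le C\delta^4$.

Choose times $\tau_j$ as in \eqref{eq:pigeon} for the path $\hat\rho-\rho$. Theorem~\ref{thm:stability} bounds the first term of $\hat E$ by $C|\hat\rho-\rho|_{S_1}$. Estimate \eqref{eq:forward} with $r=\tau_1$ then does the same for the second. Since $p<1$, Jensen's inequality gives $\E\hat E^{4p}\le C\delta^{4p}$. Finally,
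\[
\delta^{4p}=n^{-(4m-d)/(2m+4+d)}=n^{-1},
\]
because $m=d+2$.
\end{proof}

\subsection{Linear functionals at the parametric rate}

We correct $\hat\eta$ with the second part of the sample. Let $\mathcal H=(L^2)^{S_2}$, with the norm $|\cdot|_{S_2}$. Consider the solutions $z$ of the linearized equation at $\hat\xi$ on $[1/M,1]$, with arbitrary initial value in $L^2$ and arbitrary source $\zeta\in H^{-2}_\diamond$. Their restrictions $(z_{t_i})_{i\in S_2}$ form a linear subspace of $\mathcal H$. By Theorem~\ref{thm:stability} and \eqref{eq:pigeon}, the map $(z_{t_i})\mapsto\zeta$ is well defined and bounded on this subspace. Extend it by continuity to the closure, and by zero to the orthogonal complement. The result is an operator
\[
\mathcal R:\mathcal H\to H^{-2}_\diamond,
\qquad
\|\mathcal R\|\le C.
\]
It depends on the data only through $\hat\xi$, which takes finitely many values.

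\begin{definition}[Corrected estimator]
For $\psi\in H^2(\T^d;\R^q)$, let $(\varphi_i)_{i\in S_2}\in\mathcal H$ represent the functional $h\mapsto\langle\mathcal Rh,\psi\rangle$. Define
\[
\tilde\eta(\psi):=\langle\hat\eta,\psi\rangle
+\frac1{|S_2|}\sum_{i\in S_2}\Bigl(\varphi_i(X_i)-\int\varphi_i\hat\rho_{t_i}\Bigr).
\]
\end{definition}

\begin{theorem}[Estimation of linear functionals]
\label{thm:functionals}
Under Assumption~\ref{ass:design}, for every $\xi\in\X$ and every $\psi$ with $\|\psi\|_2\le A$,
\[
\E\bigl|\tilde\eta(\psi)-\langle\eta,\psi\rangle\bigr|^2\le\frac{CA^2}n.
\]
The function $\psi$ may depend on $\hat\xi$.
\end{theorem}

\begin{proof}
Condition on the samples in $S_1$. Since $|\varphi|_{S_2}\le CA$ and $\rho_t\le C$, the conditional variance of $\tilde\eta(\psi)$ is at most $CA^2/n$. Its conditional mean is $\langle\hat\eta+\mathcal Rw,\psi\rangle$, where $w=\rho-\hat\rho$.

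Let $z$ solve the linearized equation at $\hat\xi$, with source $\eta-\hat\eta$ and $z_{1/M}=w_{1/M}$. By construction $\mathcal Rz=\eta-\hat\eta$. The conditional bias is thus $\langle\mathcal R(w-z),\psi\rangle$. Proposition~\ref{prop:remainder}, applied to the pair $(\hat\xi,\xi)$, bounds its absolute value by $CA\hat E^{2p}$. By Lemma~\ref{lem:pilot}, its mean square is at most $CA^2/n$.
\end{proof}

Taking $\psi$ to be a sine or cosine times a coordinate vector gives estimates $\tilde\eta_k$ of the Fourier coefficients of $\eta$, with
\begin{equation}
\label{eq:fourier}
\E|\tilde\eta_k-\eta_k|^2\le\frac{C\langle k\rangle^4}n,
\qquad k\in\mathbb Z^d.
\end{equation}

The theorem also applies to predictions about populations other than the observed one.

\begin{corollary}[Fates of subpopulations]
\label{cor:fate}
Fix a probability density $\nu$ with $\|\nu\|_{m+2}\le R$, a time $t\in[0,1]$, and a function $\phi$ with $\|\phi\|_0\le1$. Let
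\[
\Psi(\theta)=\frac{\int\phi\,P_t\nu}{\int P_t\nu}.
\]
Under Assumption~\ref{ass:design}, there is an estimator with $\sup_{\xi\in\X}\E|\hat\Psi-\Psi(\theta)|^2\le C/n$.
\end{corollary}

\begin{proof}
Both $(\hat\theta,\nu)$ and $(\theta,\nu)$ belong to $\X_0$. Let $z$ solve the linearized equation at $(\hat\theta,\nu)$, with source $\zeta$ and $z_0=0$. By \eqref{eq:forward}, $\zeta\mapsto\int\phi z_t$ is bounded on $H^{-2}_\diamond$. It therefore equals $\langle\zeta,\psi\rangle$ for some $\psi$ that depends on $\hat\xi$ and has $\|\psi\|_2\le C$. Proposition~\ref{prop:remainder} with $r=0$ gives
\[
\bigl|\Psi(\theta)-\Psi(\hat\theta)-\langle\eta-\hat\eta,\psi\rangle\bigr|\le C\hat E^{2p}.
\]
Take $\hat\Psi=\Psi(\hat\theta)+\tilde\eta(\psi)-\langle\hat\eta,\psi\rangle$, and apply Lemma~\ref{lem:pilot} and Theorem~\ref{thm:functionals}.
\end{proof}

When $g=0$ and $\phi$ is the indicator of a set, $\Psi$ is the probability that an individual drawn from $\nu$ lies in that set at time $t$.

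\subsection{Lower bounds from weakly visible oscillations}

By \eqref{eq:lipschitz}, a perturbation $\vartheta$ of $\theta$ is hard to detect when $\|\mathcal T\vartheta\|_{-2}$ is small. The next statement turns any family of such perturbations into a lower bound. It holds for arbitrary sampling times.

\begin{proposition}[Lower bound criterion]
\label{prop:lower}
Suppose that Assumption~\ref{ass:interior} holds. Let $f=\Pi\theta\in L^2$ depend linearly on $\theta$, and let $\sigma,\iota\in(0,\infty)$. Suppose that for each $k\in\mathbb Z^d$ with $k_1>0$ there is a triple $\vartheta_k$, whose entries are linear combinations of $\cos(k\cdot x)$ and $\sin(k\cdot x)$, such that
\begin{enumerate}
\item the components of $\vartheta_k$ in known coefficients vanish, and its component in each unknown coefficient $f'$ has $H^{s_{f'}}$ norm at most $C|k|^\sigma$;
\item $\|\mathcal T\vartheta_k\|_{-2}\le C|k|^{-\iota}$;
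\item the functions $\Pi\vartheta_k$ are orthogonal in $L^2$, with $\|\Pi\vartheta_k\|_0^2=1/2$.
\end{enumerate}
Then $\mathfrak R_n(f)\ge C^{-1}\varepsilon_n(\sigma,\iota)$.
\end{proposition}

\begin{proof}
Let $K=n^{1/(2\sigma+2\iota+d)}$ and $\Lambda=\{k:k_1>0,\ K\le|k|\le3K\}$, so that $|\Lambda|\asymp K^d$. For a small constant $\epsilon>0$, put $h=\epsilon K^\iota n^{-1/2}$. For $\omega\in\{0,1\}^\Lambda$, consider the system with the initial density of $\xi_*$ and the coefficients
\[
\theta_\omega=\theta_*+h\sum_{k\in\Lambda}\omega_k\vartheta_k.
\]
Distinct frequencies are orthogonal in every Sobolev space. Each unknown coefficient is therefore changed, in its own norm, by at most $ChK^{\sigma+d/2}=C\epsilon$. The mean of $g$ is unchanged. By Assumption~\ref{ass:interior} and Remark~\ref{rem:continuity}, all these systems lie in $\X$ once $\epsilon$ is small.

Suppose that $\omega$ and $\omega'$ differ in one coordinate. By \eqref{eq:lipschitz}, their paths satisfy $\sup_t\|\rho'_t-\rho_t\|_0\le ChK^{-\iota}=C\epsilon n^{-1/2}$. The densities are bounded below, so the Kullback--Leibler divergence between the two laws of the sample is at most
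\[
\sum_{i=1}^n\int\frac{(\rho'_{t_i}-\rho_{t_i})^2}{\rho_{t_i}}\le C\epsilon^2\le\frac12
\]
for small $\epsilon$. Under this bound for all neighboring pairs, Assouad's lemma \cite[Theorem~2.12]{tsybakov} states that every estimator of $\omega$ has maximal expected Hamming loss at least $|\Lambda|/4$.

Given $\hat f$, estimate $\omega_k$ by rounding the coefficient of $\hat f-\Pi\theta_*$ along $h\Pi\vartheta_k$ to the nearer of $0$ and $1$. Each wrong coordinate contributes at least $h^2/8$ to $\|\hat f-f\|_0^2$. Hence $\mathfrak R_n(f)^2\ge h^2|\Lambda|/32\ge C^{-1}K^{-2\sigma}$.
\end{proof}

\subsection{Rates for diffusion, drift and growth}

Set $\iota_a=2$, $\iota_b=3$ and $\iota_g=4$. For $2\le\iota\le\iota_f$, define the effective smoothness $\sigma_{f,\iota}$ by
\begin{gather*}
\sigma_{f,2}=s_f,
\qquad
\sigma_{b,3}=\max\{s_b,\,s_a-1\},\\
\sigma_{g,3}=\max\bigl\{s_g,\,\min\{s_b-1,\,s_a-2\}\bigr\},
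\qquad
\sigma_{g,4}=\max\{s_g,\,s_b-1,\,s_a-2\}.
\end{gather*}

\begin{theorem}[Minimax rates from unpaired snapshots]
\label{thm:main}
Under Assumptions~\ref{ass:design} and~\ref{ass:interior}, every unknown coefficient $f\in\{a,b,g\}$ satisfies
\[
\mathfrak R_n(f)\asymp\max_{2\le\iota\le\iota_f}\varepsilon_n(\sigma_{f,\iota},\iota).
\]
In particular, if $s_a=s_b=s_g=s\in[d+4,\infty)$, then
\[
\mathfrak R_n(a)\asymp n^{-\frac s{2s+4+d}},
\qquad
\mathfrak R_n(b)\asymp n^{-\frac s{2s+6+d}},
\qquad
\mathfrak R_n(g)\asymp n^{-\frac s{2s+8+d}}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: decompositions of the target.}
Inverting \eqref{eq:T} gives
\begin{equation}
\label{eq:exact}
a=\alpha,\qquad b=2\nabla\cdot\alpha-\beta,\qquad g=\gamma-\nabla\cdot\beta+\nabla^2\!:\!\alpha.
\end{equation}
We can use fewer derivatives of $\eta$ if we accept a remainder, shown here in brackets:
\begin{gather*}
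f=0+[f],
\qquad
b=-\beta+[2\nabla\cdot a],
\qquad
g=\gamma+[\nabla\cdot b-\nabla^2\!:\!a],\\
g=\gamma-\nabla\cdot\beta+[\nabla^2\!:\!a],
\qquad
g=\gamma-\tfrac12\nabla\cdot\beta+[\tfrac12\nabla\cdot b].
\end{gather*}
Fix $f$, and write $\sigma_\iota=\sigma_{f,\iota}$. For $2\le\iota\le\iota_f$, consider the formulas that use at most $\iota-3$ derivatives of $\eta$, always including $f=0+[f]$. Choosing the one with the smoothest remainder gives
\[
f=\mathcal D_\iota\eta+h_\iota.
\]
Here $\mathcal D_\iota$ is a differential operator with constant coefficients and order at most $\iota-3$, and $\mathcal D_2=0$. By the definition of $\sigma_\iota$, either $\sigma_\iota<\infty$ and $\|h_\iota\|_{\sigma_\iota}\le C$, or $\sigma_\iota=\infty$ and $h_\iota$ is known. For $\iota=\iota_f+1$ we use \eqref{eq:exact}, which has the same form with $h_\iota=0$.

\medskip\noindent
\emph{Step 2: the upper bound.}
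For $2\le\iota\le\iota_f$, let $K_\iota=n^{1/(2\sigma_\iota+2\iota+d)}$, with $K_\iota=1$ if $\sigma_\iota=\infty$. This sequence is nonincreasing. Put $K_1=\infty$ and $K_{\iota_f+1}=-1$. For $\iota=2,\dots,\iota_f+1$, estimate the Fourier coefficients of $f$ in the band $K_\iota<|k|\le K_{\iota-1}$ by applying the symbol of $\mathcal D_\iota$ to $\tilde\eta_k$. Add the coefficients of $h_\iota$ if it is known.

By \eqref{eq:fourier}, for $\iota\ge3$ the error in $\tilde\eta$ contributes at most
\[
\frac Cn\sum_{|k|\le K_{\iota-1}}\langle k\rangle^{2(\iota-3)+4}
\le\frac{CK_{\iota-1}^{2(\iota-1)+d}}n
=C\varepsilon_n(\sigma_{\iota-1},\iota-1)^2
\]
to the squared risk on this band. For $\iota=2$ it contributes nothing. An unknown remainder contributes at most $CK_\iota^{-2\sigma_\iota}=C\varepsilon_n(\sigma_\iota,\iota)^2$. Summing over the bands proves the upper bound.

\medskip\noindent
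\emph{Step 3: the lower bound.}
For $k\ne0$, let $e=k/|k|$. Since $d\ge2$, we may choose a unit vector $v\perp e$. Write $\mathsf c=\cos(k\cdot x)$ and $\mathsf s=\sin(k\cdot x)$, and set
\[
U=|k|^{-1}e\,\mathsf s,
\qquad
A_1=\tfrac12|k|^{-1}(ev^\top+ve^\top)\,\mathsf s,
\qquad
A_2=|k|^{-2}ee^\top\mathsf c.
\]
Then
\[
\nabla\cdot U=\mathsf c,\qquad
2\nabla\cdot A_1=v\mathsf c,\qquad
\nabla\cdot A_2=-U,\qquad
\nabla\cdot(v\mathsf c)=0,\qquad
\nabla\cdot(vv^\top\mathsf c)=0.
\]
Together with \eqref{eq:T}, these identities give the following perturbations.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c|c}
f&\vartheta_k&\mathcal T\vartheta_k&\iota&\sigma\\ \hline
a&(vv^\top\mathsf c,\,0,\,0)&(vv^\top\mathsf c,\,0,\,0)&2&s_a\\
b&(0,\,v\mathsf c,\,0)&(0,\,-v\mathsf c,\,0)&2&s_b\\
b&(A_1,\,v\mathsf c,\,0)&(A_1,\,0,\,0)&3&\max\{s_b,s_a-1\}\\
g&(0,\,0,\,\mathsf c)&(0,\,0,\,\mathsf c)&2&s_g\\
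g&(0,\,U,\,\mathsf c)&(0,\,-U,\,0)&3&\max\{s_g,s_b-1\}\\
g&(A_2,\,0,\,\mathsf c)&(A_2,\,-2U,\,0)&3&\max\{s_g,s_a-2\}\\
g&(-A_2,\,2U,\,\mathsf c)&(-A_2,\,0,\,0)&4&\max\{s_g,s_b-1,s_a-2\}
\end{array}
\]
Every row with $\sigma<\infty$ perturbs only unknown coefficients, and satisfies the hypotheses of Proposition~\ref{prop:lower} with $\Pi\theta=f$. Of the two rows with $f=g$ and $\iota=3$, the one with the smaller $\sigma$ has $\sigma=\sigma_{g,3}$. We obtain $\mathfrak R_n(f)\ge C^{-1}\varepsilon_n(\sigma_{f,\iota},\iota)$ whenever $\sigma_{f,\iota}<\infty$. The remaining terms equal $n^{-1/2}$, and are dominated by the term with $\iota=2$.
\end{proof}

\subsection{Example: gradient and rotational parts of the drift}

Suppose that only the drift is unknown. Write its Helmholtz decomposition as $b=b_{\mathrm{grad}}+b_{\mathrm{rot}}$, where $b_{\mathrm{grad}}=\nabla\Delta^{-1}\nabla\cdot b$ and $\nabla\cdot b_{\mathrm{rot}}=0$.

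\begin{corollary}[Rotation costs one derivative]
Let $a$ and $g$ be known, and let $s_b=s<\infty$. Under Assumptions~\ref{ass:design} and~\ref{ass:interior},
\[
\mathfrak R_n(b_{\mathrm{grad}})\asymp n^{-\frac s{2s+2+d}},
\qquad
\mathfrak R_n(b_{\mathrm{rot}})\asymp n^{-\frac s{2s+4+d}}.
\]
\end{corollary}

\begin{proof}
For $b_{\mathrm{rot}}$, the upper bound follows by orthogonal projection of the estimator of $b$. The lower bound follows from the second row of the table, in which the perturbation of the drift is divergence free.

Next, $\nabla\cdot b=\nabla^2\!:\!a+g-\gamma$, and only $\gamma$ is unknown. By \eqref{eq:fourier}, the $k$th Fourier coefficient of $b_{\mathrm{grad}}$ can thus be estimated with mean square error at most $C\langle k\rangle^2/n$. Truncation at $|k|\le n^{1/(2s+2+d)}$ gives the upper bound. For the lower bound, take $\vartheta_k=(0,e\mathsf c,0)$. Then $\mathcal T\vartheta_k=(0,-e\mathsf c,|k|\mathsf s)$, and Proposition~\ref{prop:lower} applies with $\iota=1$ and $\sigma=s$.
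\end{proof}

\subsection{Interpretation}

When the unknown coefficients share the smoothness $s$, every rate in Theorem~\ref{thm:main} equals $n^{-s/(2s+2\iota+d)}$, with the following index $\iota$.
\[
\renewcommand{\arraystretch}{1.15}
\begin{array}{l|ccccccc}
\text{unknown coefficients}&a&b&g&a,b&a,g&b,g&a,b,g\\ \hline
\text{diffusion}&2&-&-&2&2&-&2\\
\text{drift}&-&2&-&3&-&2&3\\
\text{growth}&-&-&2&-&3&3&4
\end{array}
\]
Away from equilibrium, the ambiguities between noise, motion and proliferation thus generically cease to obstruct identification, and reappear as losses of derivatives. The last perturbation in the proof of Theorem~\ref{thm:main} shows the extreme case. An oscillation of the growth rate is offset by a smaller oscillation of the drift and a still smaller one of the diffusion, and only the last of these remains in $\eta$. Corollary~\ref{cor:fate} shows that these losses do not affect the rate for predicting where a smooth subpopulation will go.

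\begin{remark}[Scope of the result]
The theorems concern time-independent coefficients on the torus. The smoothness thresholds are chosen so that the linearization error is of order $n^{-1/2}$, and we make no claim about the rates below them. The number $M$ depends on the class, including $\kappa$, and we have not tried to minimize it. The preliminary estimator searches over a net, so the upper bounds are statistical and do not assert computational efficiency.
\end{remark}

\end{document}
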